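# Second-order bounds on the algebraic connectivity of large symmetric families of graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ghosh and Boyd bounded the largest algebraic connectivity $\lambda^\star$ in a family of graphs by the value $\bar\lambda$ of a convex relaxation. We strengthen their theorem for families with bounded $\bar\lambda$ whose symmetry group has only large orbits. Adding convex constraints derived from biregular trees gives a value $\hat\lambda\le\bar\lambda$ that bounds $\lambda^\star$, up to an error that vanishes as the orbits grow. For graphs with a given number of edges and a large independent set, this gives the exact limit of $\lambda^\star$ in an explicit range of integer degrees. We then consider families defined by convex upper constraints on the edge counts between blocks, each containing at least a fixed fraction of the nodes. For every such family with sufficiently many nodes, a second, nonconvex refinement determines $\lambda^\star$ to within $O((\bar\lambda\log\bar\lambda)^{1/3})$. The error of the original bound can be about $2\sqrt{\bar\lambda}$.

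## 1. Introduction

Let $\mathcal G$ be a family of simple graphs on the nodes $1,\dots,n$, and let $\mathcal L(\mathcal G)$ be the set of their Laplacians. We write $\lambda_1\le\dots\le\lambda_n$ for the eigenvalues of a Laplacian, $d_i$ for the degree of node $i$, and $i\sim j$ for adjacency. Our subject is the largest algebraic connectivity in the family,
$$\lambda^\star=\max\{\lambda_2(L)\mid L\in\mathcal L(\mathcal G)\}.$$

Let $\mathcal S$ be a group of node permutations that preserves $\mathcal G$, and let $\mathcal I$ be the space of symmetric matrices fixed by $\mathcal S$. Using the concavity of $\lambda_2$, Ghosh and Boyd [9] proved that
$$\lambda^\star\le\bar\lambda=\max_{L\in\mathbf{Co}\,\mathcal L(\mathcal G)}\lambda_2(L)=\max_{L\in\mathbf{Co}\,\mathcal L(\mathcal G)\cap\mathcal I}\lambda_2(L),\tag{1}$$
where $\mathbf{Co}$ is the convex hull.

Averaging over $\mathcal S$ replaces a sparse graph by a dense one with small weights, and so erases the small eigenvalues caused by sparsity. We show how to retain this information when $\bar\lambda$ is bounded and the orbits of $\mathcal S$ are large.

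Theorem 1 adds convex constraints to (1). It keeps the reduction to $\mathcal I$, and assumes nothing else about $\mathcal G$. Theorem 2 gives a nonconvex refinement with a matching construction, for families defined by edge counts between blocks of size proportional to $n$. For these families it identifies the correction of order $\sqrt{\bar\lambda}$ that (1) misses.

### 1.1. Previous work

The bound (1) contains Fiedler's inequality $\lambda_2\le 2m/(n-1)$ for graphs with $m$ edges [6]. For $d$-regular graphs, the Alon–Boppana theorem gives $\lambda_2\le d-2\sqrt{d-1}+o(1)$ [19], and there is an analogue for biregular graphs [18]. Both concern graphs whose degrees are prescribed. Hoory [11] and Jiang [12] allow irregular degrees, but bound adjacency eigenvalues. Srivastava and Trevisan [20] bound the Laplacian ratio $\lambda_n/\lambda_2$.

Kolokolnikov [14,15] compared regular, biregular and complete bipartite graphs as candidates for maximizing $\lambda_2$. His conjecture that $K_{2,n-2}$ is optimal for $m=2n-4$ was recently proved [4,5,22]. In the other direction, spectral rounding [16] recovers the value of a relaxation with an edge budget up to a factor $1-O(\epsilon)$, when the budget is of order $n/\epsilon^2$. It does not identify the second-order term.

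Several of our tools are borrowed. The recursion for Green functions on a covering tree is classical (see Aomoto [1]), and cutting a tree into layers is Baker's device [2]. The function $\tau$ in §2.4 is a case of Lehner's formula for the spectral edge of a free operator [17]. A related formula for covering trees appears in [8]. Our constructions use the theorems on graph lifts in [3,10].

## 2. Our method

### 2.1. The refined bound

For $L\in\mathbf{Co}\,\mathcal L(\mathcal G)$, define weights $w_{ij}=-L_{ij}$ for $i\ne j$, and $w_{ii}=0$. For $\lambda\ge1$ and $p,q\ge0$, let
$$\phi_\lambda(t)=\frac1{1+(\sqrt\lambda+t)^2},\qquad h_\lambda(p,q)=\max\Big\{\frac p\lambda,\ \frac q\lambda,\ \sup_{t>0}\big(p\,\phi_\lambda(t)+q\,\phi_\lambda(1/t)\big)\Big\},$$
and define the convex set
$$K_\lambda=\{(u,v)\in\mathbf R_+^2\mid pu+qv\le h_\lambda(p,q)\text{ for all }p,q\ge0\}.$$
For integer degrees, the point $(\phi_\lambda(t),\phi_\lambda(1/t))$ lists the reciprocal degrees of a biregular tree whose Laplacian spectrum starts at $\lambda$. The point $(1/\lambda,0)$ corresponds to $K_{\lambda,n-\lambda}$.

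We ask that each edge give its two ends a pair of shares from $K_\lambda$, and that each node collect at least one unit:
$$(f_{ij},f_{ji})\in w_{ij}K_\lambda\quad(i\neq j),\qquad \sum_{j\ne i}f_{ij}\ge1\quad(i=1,\dots,n).\tag{2}$$
Let $\sigma(L)$ be the supremum of the $\lambda\ge1$ for which (2) has a solution $f$, with $\sigma(L)=1$ if there is none. Our bound is
$$\hat\lambda=\sup\big\{\min\{\lambda_2(L),\sigma(L)\}\ \big|\ L\in\mathbf{Co}\,\mathcal L(\mathcal G)\cap\mathcal I\big\}.$$
For fixed $\lambda$, (2) is a system of linear inequalities in $(w,f)$, and $f$ can be taken invariant under $\mathcal S$. Thus $\hat\lambda$ is found by bisection over convex feasibility problems with the same symmetry as (1).

**Theorem 1.** *For all $\Lambda,\epsilon>0$ there is an $N$ with the following property. If $\mathcal G$ is any family with $\bar\lambda\le\Lambda$, and every orbit of $\mathcal S$ has at least $N$ nodes, then*
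$$\lambda^\star-\epsilon\le\hat\lambda\le\bar\lambda.$$

We record two facts for later use. First, if $z>\lambda\ge1$, then
$$K_z\subseteq\theta K_\lambda\quad\text{for some }\theta<1.\tag{3}$$
To see this, take $p+q=1$. The expression under the supremum in $h_z(p,q)$ tends to $p/(z+1)$ as $t\to0$, and to $q/(z+1)$ as $t\to\infty$. So $h_z(p,q)$ either equals $\max\{p,q\}/z$ or is attained at some $t>0$. In both cases $h_z(p,q)<h_\lambda(p,q)$. Both sides are continuous on the segment $p+q=1$, so $h_z\le\theta h_\lambda$ for some $\theta<1$.

Second, if $\sigma(L)>\lambda\ge1$, then every nonzero $p\in\mathbf R^n_+$ satisfies
$$\sum_ip_i<\sum_{i<j}w_{ij}\,h_\lambda(p_i,p_j).\tag{4}$$
Indeed, (2) is solvable at some $z>\lambda$. We multiply its node constraints by $p_i$, add them, and use (3).

### 2.2. Local constraints

The following lemma turns a lower bound on $\lambda_2$ into identities at almost all nodes of small degree.

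**Lemma.** *Let $D\ge1$ be an integer, let $\gamma>0$, and put $R=\lceil D/\gamma\rceil$ and $N_0=(D+1)^{2R+1}$. Suppose that $\lambda_2(L(G))\ge\mu=z+2\gamma$. Then the nodes of degree at most $D$ can be split into sets $X$ and $U$, with $|X|\le N_0$, so that the following holds. There are numbers $\kappa_i\ge\gamma$ for $i\in U$, and $c_{ij}>0$ for ordered pairs of adjacent nodes in $U$, such that*
$$\sum_{j\sim i}(1-c_{ji})=z+\kappa_i\quad(i\in U),\qquad \frac1{c_{ij}}=\kappa_i+c_{ji}\quad(i,j\in U,\ i\sim j).\tag{5}$$
*In the first identity, $c_{ji}=0$ for $j\notin U$.*

*Proof.* Let $G_0$ be the subgraph induced by the nodes of degree at most $D$. Call a ball of radius $R$ in $G_0$ *bad* if the corresponding principal submatrix of $L(G)$ has an eigenvalue below $\mu$. Let $X$ be the set of centers of bad balls, and let $U$ be the rest of $G_0$.

Two bad balls whose centers are more than $2R+1$ apart in $G_0$ would be disjoint and non-adjacent. They would support a two-dimensional space with Rayleigh quotients below $\mu$, which is impossible. So $X$ lies in a ball of radius $2R+1$, and $|X|\le N_0$.

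Let $T$ be the universal covering tree of a component of $G[U]$. Give each node $v$ of $T$ the degree $d_v$ in $G$ of its image, and let $H=\mathbf{diag}(d_v)-A_T$, where $A_T$ is the adjacency operator of $T$. We claim that $H\succeq(\mu-\gamma)I$ on $\ell^2(T)$.

First consider a subtree $T'$ of radius at most $R$. It maps into a ball $B$ that is not bad. By the Perron–Frobenius theorem, there is a positive vector $\psi$ on $B$ with
$$\sum_{j\in B,\,j\sim i}\psi_j\le(d_i-\mu)\psi_i\qquad(i\in B).$$
Lift $\psi$ to $T'$, and add the inequalities $2x_vx_{v'}\le x_v^2\psi_{v'}/\psi_v+x_{v'}^2\psi_v/\psi_{v'}$ over its edges. Distinct neighbors of a node have distinct images, so
$$2\sum_{vv'\in E(T')}x_vx_{v'}\le\sum_{v\in T'}(d_v-\mu)x_v^2.\tag{6}$$

Now root $T$, and sort its edges into $R$ classes by depth modulo $R$. For finitely supported $x$, the sum of $2|x_vx_{v'}|$ over all edges is at most $D\|x\|^2$. Some class therefore contributes at most $\gamma\|x\|^2$. Deleting this class leaves subtrees of height less than $R$, and applying (6) to each proves the claim.

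It follows that $H-zI$ and all its compressions are at least $\gamma I$. Let $1/\kappa_i$ be the diagonal entry of $(H-zI)^{-1}$ at a lift $v$ of $i$, so that $\kappa_i\ge\gamma$. To define $c_{ij}$, delete the lift of the edge $ij$ at $v$, compress $H-zI$ to the branch containing $v$, and take the diagonal entry of the inverse at $v$. These numbers do not depend on the lift. The Schur complement formula gives
$$\kappa_i=d_i-z-\sum_{l\sim i}c_{li},\qquad \frac1{c_{ij}}=d_i-z-\sum_{l\sim i,\ l\ne j}c_{li},$$
which is (5). ∎

### 2.3. Averaging over the symmetry group

We now prove Theorem 1. For $G\in\mathcal G$, let $\overline L$ be the average of $L(G)$ over $\mathcal S$. We claim that for each pair $1\le\lambda<\mu$ there is an $N$ such that, if all orbits have at least $N$ nodes,
$$\lambda_2(L(G))\ge\mu\quad\Longrightarrow\quad\sigma(\overline L)\ge\lambda.\tag{7}$$

Put $z=(\lambda+\mu)/2$. By (3), we can choose $\eta\in(0,1)$ with $K_z\subseteq(1-\eta)^2K_\lambda$. Apply the lemma with $D=\lceil2z/\eta\rceil$ and $\gamma=(\mu-z)/2$. For $i\sim j$, define
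$$u_{ij}=\frac{\max\{1-c_{ji},0\}}{z+\kappa_i}\quad\text{if }i\in U,\qquad u_{ij}=0\quad\text{if }i\notin U.$$
By (5), $\sum_{j\sim i}u_{ij}\ge1$ for $i\in U$.

We check that $(u_{ij},u_{ji})\in K_z$. Each share is at most $1/z$, so this is clear if one of them is zero. Otherwise $i,j\in U$, and both $c=c_{ij}$ and $c'=c_{ji}$ lie in $(0,1)$. By (5), we have $1/u_{ij}=1+x^2$ and $1/u_{ji}=1+y^2$, where $x,y>0$ satisfy
$$x^2=\frac{z-1+1/c}{1-c'}>z,\qquad y^2=\frac{z-1+1/c'}{1-c}>z.$$
Rearranging and using the Cauchy–Schwarz inequality gives
$$(x^2+1-z)(y^2+1-z)=\Big(\frac1c+x^2c'\Big)\Big(y^2c+\frac1{c'}\Big)\ge(x+y)^2.$$
The left side minus the right side factors as
$$\big[(x-\sqrt z)(y-\sqrt z)-1\big]\,\big[(x+\sqrt z)(y+\sqrt z)-1\big].$$
The second factor is positive, so $(x-\sqrt z)(y-\sqrt z)\ge1$. With $t=x-\sqrt z>0$, we obtain $u_{ij}=\phi_z(t)$ and $u_{ji}\le\phi_z(1/t)$, as required.

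Set $f_{ij}=(1-\eta)u_{ij}+\eta/(2z)$ for $i\sim j$, and $f_{ij}=0$ otherwise. Since $(1/(2z),1/(2z))\in K_z$, we have $(f_{ij},f_{ji})\in w_{ij}K_z$. A node of $U$ now collects at least $1-\eta$, and a node of degree above $D$ collects at least $1$.

Average the pair $(w,f)$ over $\mathcal S$. The edge constraints are preserved, and each node collects the average over its orbit. If $N\ge N_0/\eta$, this average is at least $(1-\eta)^2$. Dividing $f$ by $(1-\eta)^2$ gives a solution of (2) for $\overline L$, which proves (7).

To finish, choose $N$ so that (7) holds for all consecutive points of the grid $1,1+\epsilon/2,1+\epsilon,\dots$ up to $\Lambda+\epsilon$. Let $G$ attain $\lambda^\star$. If $\sigma(\overline L)<\lambda^\star-\epsilon$, then two consecutive grid points lie in $(\sigma(\overline L),\lambda^\star]$, contradicting (7). Also, $\lambda_2(\overline L)\ge\lambda^\star$ by concavity. Hence $\hat\lambda\ge\lambda^\star-\epsilon$. The inequality $\hat\lambda\le\bar\lambda$ is immediate. ∎

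### 2.4. A bound that is tight to second order

Partition the nodes into blocks $V_1,\dots,V_k$. Let $e(G)\in\mathbf R_+^{k(k+1)/2}$ list the numbers of edges inside each block and between each pair of blocks. We define $e(L)$ in the same way from the weights of $L$.

We call $\mathcal G$ a *block family* if $\mathcal G=\{G\mid e(G)\in\mathcal C\}$, where $\mathcal C$ is a nonempty convex subset of the orthant that is closed under decreasing coordinates. The families in [9] defined by an edge count, a small cut, non-adjacent subsets or a ring structure are all of this kind.

For positive node labels $y_1,\dots,y_n$, let
$$\tau_i(L,y)=\sum_jw_{ij}\Big(1-\frac1{y_j}\Big)-y_i,\qquad \tau(L)=\sup_y\min_i\tau_i(L,y),$$
and define
$$\tilde\lambda=\sup\big\{\min\{\lambda_2(L),\tau(L)\}\ \big|\ L\in\mathbf{Co}\,\mathcal L(\mathcal G)\big\}.$$
This problem is convex in $L$ for fixed $y$, but not jointly convex. We will see in §3.4 that it cannot be restricted to $\mathcal I$.

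**Theorem 2.** *For each $\beta>0$ there is a constant $C$, and for each $\beta$ and $\Lambda$ there is an $n_0$, with the following property. Let $\mathcal G$ be a block family on $n\ge n_0$ nodes, whose blocks have at least $\beta n$ nodes each, and suppose that $2\le\bar\lambda\le\Lambda$. Then*
$$\tilde\lambda-C(\bar\lambda\log\bar\lambda)^{1/3}\le\lambda^\star\le\tilde\lambda+8.$$

A maximizer in (1) has all degrees at least $(1-1/n)\bar\lambda\ge\bar\lambda-1$. Taking $y_i=\sqrt{\bar\lambda}$ gives
$$\bar\lambda-2\sqrt{\bar\lambda}-1\le\tilde\lambda\le\bar\lambda.$$
So, under the hypotheses of Theorem 2, the error in (1) is at most $(2+o(1))\sqrt{\bar\lambda}$ for large $\bar\lambda$. Every coefficient between $0$ and $2$ occurs in §3.3.

*Proof of the upper bound.* Let $G$ attain $\mu=\lambda^\star$. The labels $y_i=1$ give $\tilde\lambda\ge-1$, so we may assume that $\mu>7$. Apply the lemma with $\gamma=2$, $z=\mu-4$ and $D=6\lceil\mu\rceil$. Call a node *high* if its degree exceeds $D$, and set
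$$y_i=\lceil\kappa_i+1/2\rceil\quad(i\in U),\qquad y_i=D/2\quad(i\text{ high}).$$
These labels are integers in $[3,D+1]$. The nodes of $X$ will receive labels in the same range.

A high node has $\tau_i\ge2D/3-D/2\ge\mu$, whatever labels in this range its neighbors carry. For adjacent $i,j\in U$, (5) gives $c_{ij}\le1/2$, and hence $y_j\ge\kappa_j+c_{ij}=1/c_{ji}$. The high neighbors of $i\in U$ contribute at most $2$ to $\sum_{j\sim i}1/y_j$. So if $i\in U$ has no neighbor in $X$, then
$$\tau_i\ge z+\kappa_i-2-y_i\ge\mu-15/2.\tag{8}$$

We remove the exceptions by averaging. In each block, let the high nodes form one class, and split the nodes of $U$ into classes by label. There are at most $J=kD$ classes. Put $Q=4D(D+1)(J+1)$. By the pigeonhole principle, there is an $s\in\{N_0,N_0Q,\dots,N_0Q^J\}$ such that no class has size in $(s,Qs]$.

Let $X'$ be the union of $X$ and the classes in $U$ of size at most $s$, so that $|X'|\le(J+1)s$. Move each node of $X'$ to the largest class in its block, and give it the label of that class. For large $n$, that class has more than $Qs$ nodes.

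Now $\tau_i\ge\mu-15/2$ can fail only at nodes of $X'$ and at their neighbors in $U$. There are at most $(D+1)(J+1)s$ such nodes, and each lies in a class of size greater than $Qs$. Each has $\tau_i\ge-(D+1)$, so it falls short by at most $2D$. By the choice of $Q$, the mean of $\tau_i$ over every class is at least $\mu-8$.

Let $L$ be the average of $L(G)$ over the permutations that preserve every class. Then $L\in\mathbf{Co}\,\mathcal L(\mathcal G)$ and $\lambda_2(L)\ge\mu$. Moreover, $\tau_i(L,y)$ is the mean over the class of $i$. Hence $\tilde\lambda\ge\mu-8$. ∎

The matrix just constructed has only $O(k\bar\lambda)$ classes of interchangeable nodes. Theorem 2 therefore remains true if $\tilde\lambda$ is computed over such matrices, and the number of variables is then independent of $n$.

### 2.5. Attaining the bound

We prove the lower bound in Theorem 2 by compressing a weighted graph to a small multigraph, and then taking a random lift. We use three published results.

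- *Matrix Hoeffding inequality* [21, Theorem 1.3]. Let $Y_e$ be independent symmetric $r\times r$ matrices with mean zero, and suppose that $Y_e^2\preceq A_e^2$ for fixed symmetric $A_e$. Then $\mathbf{Prob}(\lambda_{\max}(\sum Y_e)\ge t)\le r\exp(-t^2/(8\|\sum A_e^2\|))$.
- *Medians* [13]. A sum $S$ of independent Bernoulli variables satisfies $\mathbf{Prob}(S\le\lceil\mathbf ES\rceil)\ge1/2$.
- *Random permutations* [3]. Let $A_0=A_0^T$ and finitely many $A_e$ be fixed real $r\times r$ matrices, and let $P_e$ be independent uniform $\ell\times\ell$ permutation matrices. Consider $A_0\otimes I+\sum_e(A_e\otimes P_e+A_e^T\otimes P_e^T)$ on $\mathbf R^r\otimes\mathbf 1^\perp$. As $\ell\to\infty$, its spectrum converges in probability, in the Hausdorff distance, to the spectrum obtained by replacing the $P_e$ with free generators in the regular representation.

A random $\ell$-lift of a multigraph replaces each node by $\ell$ copies, and each edge or loop by an independent uniform permutation of the copies. By the third result, each Laplacian eigenvalue of the lift is either inherited from the multigraph or, with probability tending to one, lies within $o(1)$ of the spectrum of the covering tree.

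Implied constants below depend only on $\beta$; note that $k\le1/\beta$. Put $\lambda=\tilde\lambda-6$. By enlarging $C$, we may assume that $\lambda$ is large in terms of $\beta$. Let
$$\Delta=(\lambda\log\lambda)^{1/3},\qquad M=\lceil\lambda/\Delta\rceil,\qquad \ell=\lceil n/M\rceil,\qquad\theta=1-\frac5{\beta M}.$$
Both $\lambda/M$ and $\sqrt{M\log M}$ are $O(\Delta)$.

*Step 1: bounding the labels.* Choose $L\in\mathbf{Co}\,\mathcal L(\mathcal G)$ and $y$ such that $\lambda_2(L)$ and all $\tau_i(L,y)$ are at least $\lambda+5$. Put $y_i'=\min\{y_i+2,\lambda\}$. Since $1-1/y_j'\ge(1-1/\lambda)(1-1/y_j)$,
$$\sum_jw_{ij}(1-1/y_j')\ge(1-1/\lambda)(\lambda+3+y_i')\ge\lambda+y_i'.\tag{9}$$
We drop the primes, so that $2\le y_i\le\lambda$.

*Step 2: forming cells.* We split the block $V_\alpha$ into $M_\alpha=\lceil|V_\alpha|/\ell\rceil$ cells, where $M_\alpha\ge\beta M/2$. List its nodes by decreasing label. Add nodes to the current cell until its size is at least $\theta\ell+\ell\omega/\lambda$, where $\omega$ is the current difference between its largest and smallest labels. Then start a new cell.

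Every cell, finished or not, has fewer than $\theta\ell+1+\ell\omega/\lambda$ nodes, and the values of $\omega$ sum to at most $\lambda$. For $\ell\ge M$ we have
$$M_\alpha(\theta\ell+1)+\ell\le(M_\alpha-1)\ell<|V_\alpha|,$$
so $M_\alpha$ cells can be finished. Put the remaining nodes in the last cell.

Give the cell $C_u$ the largest label $y_u$ among its nodes. Then $|C_u|\ge\theta\ell$. Taking $\omega$ at the moment the cell was finished, we also have
$$\sum_{i\in C_u}(\lambda+y_i)\ge(\theta\ell+\ell\omega/\lambda)(\lambda+y_u-\omega)\ge\theta\ell(\lambda+y_u).$$
There are $r\le M+k\le2M\le\lambda$ cells in all. Let $a_{uv}=\ell^{-1}\sum_{i\in C_u}\sum_{j\in C_v}w_{ij}$. From (9), and from $\lambda_2(L)\ge\lambda$ applied to vectors constant on cells, we get
$$\sum_va_{uv}(1-1/y_v)\ge\theta(\lambda+y_u),\qquad \sum_{u<v}a_{uv}(x_u-x_v)^2\ge\theta\lambda\min_c\|x-c\mathbf 1\|^2.\tag{10}$$

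*Step 3: bounding the weights.* Replace each $a_{uv}$ by $\min\{a_{uv},\lambda^6\}$. The first inequality in (10) survives, because a truncated entry contributes at least $\lambda^6/2$. We claim that the second survives with $\theta\lambda-2$ in place of $\theta\lambda$.

Let $x\perp\mathbf 1$ be a unit vector at which the truncated quadratic form is at most $\lambda$. Then $|x_u-x_v|\le\xi=\lambda^{-5/2}$ on every truncated pair. Sort the entries of $x$, keep the smallest fixed, and replace each consecutive gap $g$ by $\max\{g-\xi,0\}$. The resulting vector $x'$ is constant on truncated pairs, has no larger differences than $x$, and satisfies $\|x-x'\|\le r^{3/2}\xi\le1/\lambda$. So the truncated form at $x$ is at least the original form at $x'$. The latter is at least $\theta\lambda(1-1/\lambda)^2\ge\theta\lambda-2$.

*Step 4: rounding.* Round each $a_{uu}$ down to an even integer, representing half that many loops. For $u<v$, round $a_{uv}$ independently to an adjacent integer, preserving its mean.

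We apply the matrix Hoeffding inequality with $A_e$ the Laplacian of a single edge, for which $\|\sum A_e^2\|=2r$. We also apply the scalar Hoeffding inequality to each row sum in (10). With probability at least $1-1/M$, the Laplacian changes by $O(\sqrt{M\log M})$ in norm, and every row sum changes by $O(\sqrt{M\log M})$.

Different pairs of blocks involve independent variables. So, with probability at least $2^{-k^2}>1/M$, every block count of non-loop edges is at most the ceiling of its mean. Fix an outcome in both events, and delete one edge from each count that exceeds its mean.

We obtain a multigraph $B$, with adjacency matrix $(b_{uv})$, such that $\ell\,e(B)\le e(L)$ and
$$\lambda_2(L(B))\ge\lambda-O(\Delta),\qquad\sum_vb_{uv}(1-1/y_v)-y_u\ge\lambda-O(\Delta).\tag{11}$$
For given $\beta$ and $\Lambda$, only finitely many $B$ can occur.

*Step 5: lifting.* Root the covering tree of $B$, and lift the labels to it. For a node $v$ with parent $v'$, we have $2x_vx_{v'}\le y_vx_v^2+x_{v'}^2/y_v$. Summing over edges and using (11) shows that the Laplacian of the tree is at least $\lambda-O(\Delta)$. By (11), so is every inherited eigenvalue except the first. Hence a random $\ell$-lift of $B$ has $\lambda_2\ge\lambda-O(\Delta)$, with probability tending to one as $n\to\infty$.

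The lift has $M_\alpha\ell-|V_\alpha|<\ell$ surplus nodes in block $\alpha$, and it need not be simple. To correct this, add to $B$ one auxiliary edge between two cells of each block, and lift these edges at random as well. The expected number of connected subgraphs of bounded size with more edges than nodes is $O(1/\ell)$. So we may also assume that no ball of radius three in the enlarged lift contains two independent cycles.

In block $\alpha$, contract $M_\alpha\ell-|V_\alpha|$ of the auxiliary edges, and discard the others. This does not decrease $\lambda_2$. Indeed, pulling a vector $x$ back to the lift of $B$ preserves $x^TLx$, and does not decrease $\min_c\|x-c\mathbf 1\|^2$.

By the condition on balls, each node now meets at most one loop or repeated edge. We delete the loops and the extra copies of repeated edges. The latter form a matching, so $\lambda_2$ drops by at most $2$.

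The result is a simple graph $G$ with the correct block sizes and $e(G)\le e(L)\in\mathcal C$. Thus $G\in\mathcal G$, and $\lambda_2(L(G))\ge\tilde\lambda-O(\Delta)$. ∎

## 3. Examples

We return to the families studied in [9]. In each example the degree parameters are fixed first, and then $n$ is taken large.

### 3.1. Graphs with a large independent set

Consider graphs with at most $m$ edges on the nodes $S\cup T$, where $S$ is independent, $|S|=m/a$, $|T|=m/b$, and $5\le a\le b$. The bound in [9, §3.3] is $\bar\lambda=a$.

Put $A=\sqrt{a-1}$ and $B=\sqrt{b-1}$, and define
$$\lambda_{a,b}=\frac{a+b}2-\sqrt{\Big(\frac{b-a}2\Big)^2+(A+B)^2}.$$
Suppose that
$$b\le3\lambda_{a,b},\qquad\frac a{\lambda_{a,b}}\le\frac ab+\frac AB.\tag{12}$$
We show in the appendix that (12) holds if $144\le a\le b\le2a$, or if $15\le a=b$. We also show that under (12) there are $p\ge q>0$, equal when $a=b$, with
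$$h_{\lambda_{a,b}}(p,q)=p/a+q/b.\tag{13}$$

Put weight $p$ on $S$ and weight $q$ on $T$. Since $h_\lambda(q,q)\le h_\lambda(p,q)$, the right side of (4) at $\lambda=\lambda_{a,b}$ is at most $m(p/a+q/b)$. This equals the left side, so (4) fails. Therefore $\sigma(L)\le\lambda_{a,b}$ on $\mathbf{Co}\,\mathcal L(\mathcal G)$, and Theorem 1 gives $\lambda^\star\le\lambda_{a,b}+o(1)$.

Now let $a$ and $b$ be integers, and let $m=ab\ell$. By [10], every connected loopless graph has an $\ell$-lift whose new adjacency eigenvalues are at most the spectral radius of its covering tree. For $K_{a,b}$ this radius is $A+B$. So the family contains a biregular graph whose biadjacency matrix has all singular values $s$, except the first, at most $A+B$. Each Laplacian eigenvalue of this graph is $a$, $b$, or a root of $(a-x)(b-x)=s^2$. The first singular value gives the roots $0$ and $a+b$, so $\lambda_2\ge\lambda_{a,b}$.

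We conclude that, for integers satisfying (12),
$$\lim_{\ell\to\infty}\lambda^\star=\lambda_{a,b}.$$
Thus biregular Ramanujan graphs are asymptotically optimal among all graphs in the family, whatever their degrees. For $a=150$ and $b=200$, the limit is about $138.7$. The bound (1) gives $150$, and the Alon–Boppana expression at the same average degree is about $145.3$.

### 3.2. Degree constraints and ring structure

When $a=b=d\ge15$ we have $p=q$, and the argument above does not use independence. Hence
$$\sigma(L)\le d-2\sqrt{d-1}\quad\text{whenever }\mathbf{Tr}\,L\le dn.\tag{14}$$
This applies to graphs whose $r$ largest degrees sum to at most $rd$. For integer $d$ and even $n$, the resulting bound is attained in the limit by random regular graphs [7].

For the ring of $q\ge4$ equal blocks with at most $dn/2$ edges [9, §3.4], we obtain
$$\lambda^\star\le\min\{d(1-\cos(2\pi/q)),\ d-2\sqrt{d-1}\}+o(1).$$
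The maximizer found in [9] has all degrees equal to $d$, so it has $\tau\ge d-2\sqrt d$. By Theorem 2, this bound is accurate to $O((d\log d)^{1/3})$ for fixed $q$ and large $d$.

### 3.3. Graphs with large non-adjacent subsets

Let $S_1,\dots,S_k$, with $k\ge2$, be pairwise non-adjacent sets of equal size. Let $S$ be their union and $T$ the remaining nodes, and suppose that $T$ and each $S_i$ have at least $\beta n$ nodes. We allow at most $m$ edges, and write
$$d=2m/n,\qquad a=m/|S|,\qquad\rho=1-|T|/|S|.$$
The bound in [9, §3.3] is $\min\{a,d\}+o(1)$. We claim that for large $d$,
$$\lambda^\star=O\big((d\log d)^{1/3}\big)+\begin{cases}d-2\sqrt d,&\rho<2/\sqrt a,\\ a-2/\rho,&\rho\ge2/\sqrt a.\end{cases}\tag{15}$$

Let $L$ be invariant, with total weight $e_{ST}$ between $S$ and $T$, and degree $d_T$ on $T$. The eigenvalues computed in [9] give
$$\min\{e_{ST}/|S|,\ d_T\}\le\lambda_2(L)\le e_{ST}/|S|.$$
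The hull $\mathbf{Co}\,\mathcal L(\mathcal G)$ consists of all weights in $[0,1]$ on the allowed pairs with total at most $m$.

Suppose first that $\rho<2/\sqrt a$. The upper bound follows from (14). For the lower bound, take the invariant matrix with all degrees $d$ and $e_{ST}=d\min\{|S|,|T|\}$. It has $\lambda_2\ge d-2\sqrt d-O(1)$ and $\tau\ge d-2\sqrt d$, so Theorem 2 applies.

Now suppose that $\rho\ge2/\sqrt a$, and put $\nu=a-2/\rho$. Give each node of $S$ weight $\nu$ toward $T$, and weight $4/\rho$ inside its own subset. The total weight is $m$, and $\lambda_2=\nu$. With labels $2/\rho$ on $S$ and $\nu\rho/2$ on $T$,
$$\tau_i=\nu-2\quad(i\in S),\qquad\tau_i=\nu\,\frac{1-\rho/2}{1-\rho}-\frac{\nu\rho}2\ge\nu\quad(i\in T).$$
Theorem 2 gives the lower bound in (15).

For the upper bound, let $L$ be invariant with $\min\{\lambda_2(L),\sigma(L)\}>\lambda$. Then $e_{ST}\ge\lambda|S|$, so $\lambda\le a$. We may assume that $\lambda\ge a-\sqrt a$, since otherwise $\lambda\le\nu$. The appendix shows that
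$$\lambda h_\lambda(1,\zeta^2)\le1+\zeta^2-\frac{4\zeta}{\sqrt\lambda}+\frac{16}\lambda\qquad(0\le\zeta\le1,\ \lambda\ge144).\tag{16}$$
Apply (4) with weight $1$ on $S$ and $\zeta^2$ on $T$. We use (16) on pairs between $S$ and $T$, and $h_\lambda\le2/\lambda$ on the others. This gives
$$\lambda(|S|+\zeta^2|T|)\le2m-e_{ST}\big(1-\zeta^2+4\zeta/\sqrt\lambda\big)+16m/\lambda.$$
Substituting $e_{ST}\ge\lambda|S|$ and dividing by $2|S|$, we get
$$\lambda+2\zeta\sqrt\lambda-\rho\zeta^2\lambda/2\le a+8a/\lambda.$$
For $\zeta=2/(\rho\sqrt a)$, the left side equals $\lambda+(2/\rho)\big(1-(1-\sqrt{\lambda/a})^2\big)$, which is at least $\lambda+2/\rho-1$. So $\hat\lambda\le a-2/\rho+O(1)$, and Theorem 1 completes the proof of (15).

### 3.4. A cut constraint that breaks symmetry

Let $d$ be a large integer, and let $|V_1|=4n/5$ and $|V_2|=n/5$. We allow at most $dn/5$ edges inside $V_1$, and at most $2dn/5$ edges across the cut. Some node of $V_1$ has degree at most $d$, so $\bar\lambda\le d+1$.

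In an invariant matrix, each node of $V_1$ has weight $x\le d/2$ inside $V_1$, and at most $d/2$ across the cut. At the node of $V_1$ with the largest label, $\tau_i\le d/2+x-2\sqrt x$. So every invariant matrix has
$$\tau\le d-\sqrt2\,\sqrt d.$$

Now put $c=(1+\sqrt3)/2$, which is less than $\sqrt2$. Split $V_1$ into $S$ and $T$, with $|S|=\lfloor(1-c/\sqrt d)n/5\rfloor$. Spread the first budget uniformly between $S$ and $T$, and the second uniformly between $T$ and $V_2$. Use the labels $\sqrt d$ on $S$, $\sqrt{d/3}$ on $T$, and $d/2$ on $V_2$. Then $\tau_i\ge d$ on $V_2$, and up to $O(1)$,
$$\tau_i=d+(c-1-\sqrt3)\sqrt d\quad(i\in S),\qquad\tau_i=d-\tfrac13(c+1+\sqrt3)\sqrt d\quad(i\in T).$$
Both expressions equal $d-c\sqrt d$.

The weight matrix has only one positive eigenvalue. So $\lambda_2$ is at least the minimum degree, which is at least $\tau$. By Theorem 2,
$$\lambda^\star\ge d-c\sqrt d-O\big((d\log d)^{1/3}\big).$$
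Restricting $\tilde\lambda$ to invariant matrices would therefore give a false upper bound, by a multiple of $\sqrt d$.

## 4. Bounds for other functions

The lemma uses $\lambda_2\ge\mu$ only to exclude two distant bad balls. If instead $\lambda_j\ge\mu$, there cannot be $j$ pairwise distant bad balls, and the lemma holds with $|X|\le(j-1)N_0$. The proof in §2.3 then gives
$$\lambda_j(L(G))\le\sigma(\overline L)+\epsilon,$$
provided that $\sigma(\overline L)\le\Lambda$ and every orbit has at least $jN(\Lambda,\epsilon)$ nodes. This has two consequences.

- *Sum of the smallest eigenvalues.* For the concave function $g=\lambda_2+\dots+\lambda_j$, the bound $g(\overline L)$ of [9, §4] can be replaced, under the same conditions, by $\min\{g(\overline L),(j-1)(\sigma(\overline L)+\epsilon)\}$.
- *Number of small eigenvalues.* Under (12), every large graph in the family of §3.1 has at least $\delta n$ eigenvalues that do not exceed $\lambda_{a,b}+\epsilon$. Here $\delta>0$ depends only on $a$, $b$ and $\epsilon$.

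## Appendix

We first prove the claims of §3.1. Let $r$ be the smaller root of $(A-r)(B-r)=1$, and put $t_0=A-r\in(0,1]$. Then $a-r^2=t_0(A+B)$ and $b-r^2=(A+B)/t_0$. So $r^2$ is the smaller root of $(a-x)(b-x)=(A+B)^2$, which is $\lambda=\lambda_{a,b}$. In particular,
$$\lambda\ge(A-1)^2=a-2A\ge1.$$

If $144\le a\le b\le2a$, then $\lambda\ge5a/6$, $a/b\ge1/2$ and $A/B\ge7/10$, which give (12). If $a=b$, then (12) reduces to $a\le2\lambda$, that is, $a\ge4\sqrt{a-1}$. This holds for $a\ge15$.

Now assume (12). Define
$$\chi(s)=\frac{s^2}{(s-\lambda)\sqrt{s-1}},\qquad p=\chi(a),\qquad q=\chi(b),\qquad h=\frac pa+\frac qb.$$
On $(\lambda,3\lambda]$ we have $\chi'/\chi\le2/s-3/(2s)-1/(2s)=0$, so $p\ge q$. The second inequality in (12) is equivalent to $p\le\lambda h$.

Let $P(t)=1/\phi_\lambda(t)=t^2+2rt+\lambda+1$, and consider
$$F(t)=P(t)P(1/t)\big(h-p\,\phi_\lambda(t)-q\,\phi_\lambda(1/t)\big).$$
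Since $P(t_0)=a$ and $P(1/t_0)=b$, the last factor vanishes at $t_0$. Its derivative there is $2pA/a^2-2qB/(b^2t_0^2)$, which also vanishes, because $t_0^2=(a-\lambda)/(b-\lambda)$. Up to an additive constant, $F(t)$ equals
$$(h(\lambda+1)-q)\,t^2+2r(h(\lambda+2)-q)\,t+2r(h(\lambda+2)-p)\,t^{-1}+(h(\lambda+1)-p)\,t^{-2}.$$
All four coefficients are positive, so $F$ is convex for $t>0$. As $F(t_0)=F'(t_0)=0$, we have $F\ge0$. Together with $q\le p\le\lambda h$, this proves (13).

Next we prove (16). Put $r=\sqrt\lambda\ge12$. The right side of (16) is at least $1$, which accounts for the first two terms in the definition of $h_\lambda$. For $t>0$, let
$$x=1-\lambda\phi_\lambda(t)\ge\frac{2t}{r+2t},\qquad y=1-\lambda\phi_\lambda(1/t)\ge\frac2{rt+2}.$$
We must show that $x+\zeta^2y\ge4\zeta/r-16/\lambda$. If $t\ge3$, then $x\ge6/(r+6)\ge4/r$. If $t\le3$, the arithmetic–geometric mean inequality gives
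$$x+\frac4\lambda+\zeta^2y\ge\frac{2(rt+2)}{r(r+2t)}+\frac{2\zeta^2}{rt+2}\ge\frac{4\zeta}r\Big(1+\frac{2t}r\Big)^{-1/2}\ge\frac{4\zeta}r-\frac{12}\lambda.$$
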